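# NEARLY PARAMETRIC RATES IN THE NUMBER OF OBSERVATIONS FOR SEQUENTIALLY SAMPLED CONTINUOUS TIME PROCESSES

Claude

*Autonomous unpublished manuscript*

We estimate the marginal density $f$ of a stationary process at a given point, when each sampling instant may depend on the earlier observations and the expected number of observations is at most $n$. Suppose that the process is $d$-dimensional, weakly dependent and locally irregular with a known index $H<1/d$, and that $f$ is Hölder of order $\beta>0$. We construct a design whose mean square error is $O((\ln n)^2/n)$, without any Markov assumption. For every such $d,H,\beta$ we give classes of processes on which this rate is minimax, while designs independent of the process cannot improve on $n^{-2\beta/(2\beta+d)}$.

For reversible diffusions on the circle with unit diffusion coefficient and $\beta\ge3$, we find the exact constant. The minimax relative quadratic risk over all sequential designs is equivalent to
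$$\frac{(\ln n)^2}{4\beta^2I^*\,n},$$
where $I^*$ is the value of an explicit one-dimensional design problem.

**1. Introduction.** Castellana and Leadbetter [8] showed that a continuous record over $[0,T]$ of a stationary process with irregular paths yields the marginal density with mean square error (MSE) $O(1/T)$. Bosq [6] developed this into a theory covering uniform convergence, regression and prediction. For scalar diffusions, efficient estimators are known [13].

In practice the path is read a finite number $n$ of times. For a twice differentiable density, the equispaced scheme of [6, Section 7] keeps the rate $1/T$ at the price of $n=T^{(d+4)/4}$ observations. As noted there, in terms of $n$ this is only the usual rate $n^{-4/(d+4)}$. Other deterministic or independent random schemes also give nonparametric rates in $n$ (see [5], [14]). Amorino and Gloter [2] proved a minimax lower bound of this kind for scalar diffusions. Local irregularity thus appears to shorten the experiment without saving any observations.

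We show that it does save observations, provided the instants are chosen sequentially. Under the assumptions of Section 2, the rate $1/T$ at a given point is reached over $[0,T]$ with $O(T(\ln T)^2)$ observations on average. The rate in $n$ is then $(\ln n)^2/n$, and its form involves neither the smoothness nor the dimension. We prove that the squared logarithm is necessary. For diffusions on the circle we also determine the minimax constant and designs which approach it.

Sequential timing of observations was studied numerically by Javeed and Hooker [11] for diffusions with one unknown parameter. Time steps governed by the squared distance to a point are familiar in numerical analysis [15]. Our general estimator combines Horvitz–Thompson weights [10] with the random exploration of a tree, an idea of Knuth [12]. The closest analogue of our rate is found in the conditional sampling model [7], where an oracle draws from a discrete law restricted to a chosen set. Adar [1] showed there that estimating one mass by prefix queries costs the squared logarithm of the size of the domain. Here there is no oracle, since the process can be neither steered nor restarted. We know of no earlier result giving a nearly parametric rate in $n$ for the density of a sampled process over a fixed Hölder class.

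Section 2 gives the design and the assumptions, and Section 3 gives three lemmas. Rates are stated in Section 4 and the exact constant in Section 5. Section 6 contains the proofs.

**2. Notation and assumptions.** Let $(X_t)$ be a measurable strictly stationary process with marginal density $f$. It takes values in $\mathbb R^d$, or in the circle $\mathbb R/\mathbb Z$, which we identify with $[-1/2,1/2)$. The point $x$ is fixed and $B(r)$ is the closed ball with center $x$ and radius $r$. We write $\|\cdot\|_{C^\beta}$ for the Hölder norm, which is the usual $C^\beta$ norm when $\beta$ is an integer. The letters $c,C$ denote positive constants.

A *sequential design* consists of instants $t_1<t_2<\cdots<t_N$ and observations $\xi_k=X_{t_k}$. Both $t_{k+1}$ and the decision to stop after $k$ observations are measurable functions of $\xi_1,\dots,\xi_k$ and of a randomization independent of $X$. The design is *passive* if they depend on the randomization alone. It has *budget* $n$ on a class of processes if $EN\le n$ throughout the class.

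Fix $0<H<1/d$ and $q>d$, and set $\gamma=1-Hd$ and $r_j=2^{-jH}$. For integers $T,J\ge1$ we define the *tree design* as follows.

The dyadic subintervals $v=[t_v,t_v+2^{-j})$ of $[0,T)$, of levels $0\le j\le J$, form $T$ binary trees. For $v$ of level $j$ with parent $v^-$, put
$$w_v=\min\left(w_{v^-},\ \frac{J2^{-j\gamma}}{1+(|X_{t_v}-x|/r_j)^q}\right),\tag{2.1}$$
with $w_{v^-}=1$ if $v$ is a root. The trees are explored depth first, from left to right. On visiting $v$ we read $X_{t_v}$ and *retain* $v$ with probability $w_v/w_{v^-}$, using a new independent coin. All roots are visited, and the children of $v$ are visited only if $v$ is retained.

A left child reuses the observation of its parent. New observations are therefore taken in increasing order of time, and this is a sequential design. For $j\le J$ it provides the statistics
$$F_j(\varphi)=\frac{2^{-j}}T\sum_{v\text{ retained, of level }j}\frac{\varphi(X_{t_v})}{w_v}.\tag{2.2}$$

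Set $\Delta_{s,t}=1+(|X_t-X_s|/(t-s)^H)^q$ for $s<t$, and $\Delta_{t,t}=1$. We use the following assumptions.

A. We have $f\le C_0$ and, for $r\le1$ and $s\le t<t'\le s+1$,
$$E[\Delta_{s,t};\,X_t\in B(r)]\le C_0r^d,\qquad E[\Delta_{s,t};\,X_t,X_{t'}\in B(r)]\le C_0\frac{r^{2d}}{(t'-t)^{Hd}}.$$

B. For $u\ge1$ and bounded $\varphi$ supported in $B(1)$,
$$|\mathrm{Cov}(\varphi(X_0),\varphi(X_u))|\le\Pi(u)\|\varphi\|_1^2,$$
where $\Pi$ is nonincreasing and $\Pi(1)+\int_1^\infty\Pi\le C_0$.

C. The $C^\beta$ norm of $f$ on $B(1/4)$ is at most $C_0$.

We denote by $\mathcal P$ the class of $\mathbb R^d$-valued processes satisfying A, B and C with given $H,q,\beta,C_0$.

*Comments on assumptions.* Assumption B holds if $\|f_{(X_0,X_u)}-f\otimes f\|_\infty\le\Pi(u)$. For $s=t$, assumption A bounds the joint density near $(x,x)$ by $u^{-Hd}$ on average, and this bound is integrable at $u=0$. These are quantitative forms of the condition in [8] and [6]. The factor $\Delta_{s,t}$ adds that the path moves by about $u^H$ in time $u$.

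A Markov process satisfies A if its transition density is $O(t^{-Hd})$ for $t\le1$ and $f(y)E(\Delta_{s,t}\mid X_t=y)$ is bounded. In dimension one, a bounded $f$ and a Gaussian upper bound on the transition density give both properties with $H=1/2$.

Next let $X$ have i.i.d. stationary Gaussian coordinates with correlation function $\varrho$. Suppose that $1-\varrho(u)\asymp u^{2H}$ on $(0,1]$, that $\inf\varrho>-1$ and $\sup_{u\ge1}\varrho(u)<1$, and that $|\varrho|$ has a nonincreasing integrable majorant. Then B holds, because $\|f_{(X_0,X_u)}-f\otimes f\|_\infty\le C|\varrho(u)|$ for $u\ge1$.

To check A, let $\zeta$ consist of the standardized sum and difference of $X_t$ and $X_{t'}$. Gaussian regression gives $E(\Delta_{s,t}\mid\zeta)\le C(1+|\zeta|^q)$, and the joint density is at most $C(t'-t)^{-Hd}e^{-|\zeta|^2/2}$. This proves the second bound in A, and the first is similar. Non-Markov examples therefore exist for every $H<1/d$.

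**3. Preliminary results.** The first lemma says that one tree design estimates the local averages of $f$ at all its scales.

LEMMA 3.1. *Under* A *and* B, *the tree design satisfies $EN\le CTJ^2$. If $0\le j\le J$ and $|\varphi|\le r_j^{-d}\mathbb 1_{B(r_j)}$, then*
$$EF_j(\varphi)=\int\varphi f,\qquad \mathrm{Var}\,F_j(\varphi)\le C/T.$$
*The constant $C$ depends only on $d,H,q,C_0$.*

The second is a sequential form of the van Trees inequality.

LEMMA 3.2. *Consider stationary strong Markov processes indexed by $|\theta|\le\theta_0$. Suppose that their marginal and transition densities are positive and $C^1$ in $\theta$, with centered scores and bounded Fisher informations. Denote these informations by $i_\theta$ for the marginal law and by $i_\theta(y,\delta)$ for a step of duration $\delta$ from $y$. For a sequential design with $N<\infty$ a.s., put*
$$\mathcal I=\sup_\theta\Big[i_\theta+E_\theta\sum_{k<N}i_\theta(\xi_k,t_{k+1}-t_k)\Big].$$
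*Then every estimator $\hat f$ satisfies*
$$\sup_\theta E_\theta(\hat f-f_\theta(x))^2\ge\frac{\inf_\theta(\partial_\theta f_\theta(x))^2}{\mathcal I+\pi^2\theta_0^{-2}}.$$

The third computes the score of one step of a Brownian motion perturbed by the drift $\theta G'/2$. No derivative of $G$ appears in the answer.

LEMMA 3.3. *Let $W$ be a real Brownian motion started at $y$, with maximum $W^+$ and minimum $W^-$ on $[0,\delta]$. If $G(W_\delta)\in L^2$, set*
$$SG=G(W_\delta)-\tfrac12E[G(W^+)+G(W^-)\mid W_\delta].$$
*Then $S$ annihilates constants and $\|SG\|_2\le2\|G(W_\delta)\|_2$. If $G\in C_b^2$, then*
$$SG=\tfrac12E\Big[\int_0^\delta G'(W_t)\,dW_t\ \Big|\ W_\delta\Big].\tag{3.1}$$
*If $G=\ln|\cdot|$ and $\delta=\tau y^2$, then $SG=s_\tau(W_\delta/y)$, where*
$$s_\tau(z)=\ln|z|-\frac12\int_0^\infty\ln\Big|z-\frac{\tau w}2\Big|\,e^{-w}\,dw.\tag{3.2}$$

**4. Density and regression estimation.** Let $K$ be a bounded kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. We take
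$$J=\Big\lceil\frac{\log_2T}{2\beta H}\Big\rceil,\qquad\hat f=F_J\big(r_J^{-d}K((\cdot-x)/r_J)\big).$$

PROPOSITION 4.1. *Uniformly over $\mathcal P$, for $T$ large,*
$$E(\hat f-f(x))^2\le C/T,\qquad EN\le CT(\ln T)^2.$$
*In particular, $T=\lfloor cn/(\ln n)^2\rfloor$ gives a design with budget $n$ and MSE $O((\ln n)^2/n)$.*

This rate is optimal, and it requires a sequential choice of the instants.

PROPOSITION 4.2. *Let $d<q<1/H$ and $\beta>0$, and let $C_0$ be large enough. For $n$ large, every sequential design with budget $n$ and every estimator satisfy*
$$\sup_{\mathcal P}E(\hat f-f(x))^2\ge c\,(\ln n)^2/n.$$
*If the design is passive, the right side may be replaced by $c\,n^{-2\beta/(2\beta+d)}$.*

The duration of the experiment is unrestricted in these lower bounds. On such a class, $T(\ln T)^2$ is therefore the exact order of the budget needed for an MSE of order $1/T$.

Now let $(X_t,Y_t)$ be measurable and stationary with $|Y_t|\le1$, and let $Y$ be read together with $X$. Put $r(y)=E(Y_0\mid X_0=y)$. Multiply each term of $\hat f$ by $Y_{t_v}$, divide the sum by $\hat f$ and truncate to $[-1,1]$. Call the result $\hat r$, with $\hat r=0$ if $\hat f=0$.

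PROPOSITION 4.3. *Suppose that $X\in\mathcal P$ and $f(x)>0$, that $rf$ satisfies* C, *and that* B *also holds for the variables $Y_t\varphi(X_t)$. Then the design with budget $n$ gives $E(\hat r-r(x))^2=O((\ln n)^2/n)$.*

**5. The exact constant for diffusions.** Let $\mathcal D=\mathcal D(\beta,L)$ be the set of densities on the circle with $\|\ln f\|_{C^\beta}\le L$. To $f\in\mathcal D$ corresponds the stationary diffusion
$$dX_t=\tfrac12(\ln f)'(X_t)\,dt+dW_t,$$
whose marginal density is $f$. We take $x=0$.

Let $Z_\tau$ be Gaussian with mean 1 and variance $\tau$, and set
$$I(\tau)=Es_\tau(Z_\tau)^2,\qquad m(\tau)=E\ln|Z_\tau|.$$
Define
$$I^*=\sup\Big\{\int I\,d\varpi:\ \int m\,d\varpi<0\Big\},\tag{5.1}$$
where $\varpi$ ranges over finitely supported probabilities on $(0,\infty)$.

The variance of $\ln|Z_\tau|$ is bounded in $\tau$, so $I$ is bounded by Lemma 3.3. Also $I>0$, the function $m$ is bounded below, and $m(\tau)\sim-\tau/2$ as $\tau\to0$. Hence $0<I^*<\infty$.

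PROPOSITION 5.1. *Let $\beta\ge3$ and $L>0$. With the infimum taken over all sequential designs with budget $n$ on $\mathcal D$ and all estimators,*
$$\lim_{n\to\infty}\frac n{(\ln n)^2}\ \inf\ \sup_{f\in\mathcal D}E_f\Big(\frac{\hat f}{f(0)}-1\Big)^2=\frac1{4\beta^2I^*}.$$

Formula (5.1) has a simple reading. The hardest alternatives multiply $f$ by $|y|^{-\theta}$ down to the distance $n^{-1/(2\beta)}$. After seeing $y$, a wait of $\tau y^2$ brings information $I(\tau)$ about $\theta$ and changes $\ln|y|$ by $m(\tau)$ on average. The constraint keeps the observations from drifting away from the target. The nearly optimal designs constructed below spend most of their budget on such steps, with $\tau$ drawn from $\varpi$.

**6. Proofs.**

PROOF OF LEMMA 3.1. Formula (2.1) defines $w_v$ for every node as a function of the path. Given $X$, the node $v$ is retained with probability $w_v$. Since $q>d$ and $f\le C_0$, a node of level $j$ has
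$$Ew_v\le CJ2^{-j\gamma}r_j^d=CJ2^{-j}.$$
The number $N$ is at most $T$ plus the number of retained nodes, so $EN\le CTJ^2$.

Put $\epsilon_v=\mathbb 1_{\{v\text{ retained}\}}/w_v$ and $\varphi_v=\varphi(X_{t_v})$. Then $E(\epsilon_v\mid X)=1$, which gives the mean of $F_j$. Given $X$, different trees are independent. For $v,v'$ in one tree, with last common ancestor $v\wedge v'$, we have $E(\epsilon_v\epsilon_{v'}\mid X)=1/w_{v\wedge v'}$. Summing over nodes of level $j$,
$$\mathrm{Var}\,F_j=\frac{4^{-j}}{T^2}\Big[\sum_{v,v'}\mathrm{Cov}(\varphi_v,\varphi_{v'})+\sum_{v,v'\text{ in one tree}}E\big((w_{v\wedge v'}^{-1}-1)\varphi_v\varphi_{v'}\big)\Big].\tag{6.1}$$

Let $u_{vv'}=\max(|t_v-t_{v'}|,2^{-j})$. By A, the covariance is $O(u_{vv'}^{-Hd})$ when $u_{vv'}\le1$. By B, it is $O(\Pi(u_{vv'}))$ otherwise. As $Hd<1$, the first sum contributes $O(1/T)$.

In the second sum let $t_v\le t_{v'}$, and let $v\wedge v'$ have level $l$. Write $a_i$ for the left endpoint of its ancestor of level $i\le l$. If $\varphi_v\ne0$, then $|X_{a_i}-x|\le|X_{a_i}-X_{t_v}|+r_i$. Moreover $(t_v-a_i)^H\le r_i$. On $\{\varphi_v\neq0\}$, (2.1) therefore gives
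$$0\le w_{v\wedge v'}^{-1}-1\le\frac CJ\sum_{i\le l}2^{i\gamma}\Delta_{a_i,t_v}.$$
By A, the corresponding term of (6.1) is at most $CJ^{-1}2^{l\gamma}u_{vv'}^{-Hd}$ in absolute value. For fixed $v$ and $l$,
$$2^{-j}\sum_{v':\,|t_v-t_{v'}|\le2^{-l}}u_{vv'}^{-Hd}\le C2^{-l\gamma}.$$
Each of the at most $J+1$ values of $l$ thus contributes $O(1/(JT))$. □

PROOF OF LEMMA 3.2. The van Trees inequality [9] bounds the Bayes quadratic risk from below by a ratio. Its numerator is the squared prior mean of the derivative of the target. Its denominator is the mean Fisher information plus the information of the prior. The prior $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ has information $\pi^2\theta_0^{-2}$.

Suppose first that $N$ is bounded. Given the randomization, the likelihood is the product of the marginal density and the successive transition densities. Their scores are martingale differences, so the Fisher information is at most $\mathcal I$.

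In general, project $\hat f$ on the range of $f_\theta(x)$, stop the design after at most $k$ observations, and let $k\to\infty$. The Bayes risk converges by dominated convergence. □

PROOF OF LEMMA 3.3. By the reflection principle, the law of $W_\delta$ is the average of the laws of $W^+$ and $W^-$. This gives the norm bound.

Let $\phi_\delta$ be the $\mathcal N(0,\delta)$ density. Given $W_\delta=z$, the mean occupation density is
$$\ell(v)=\int_0^\delta\frac{\phi_t(v-y)\phi_{\delta-t}(z-v)}{\phi_\delta(z-y)}\,dt=\frac1{\phi_\delta(z-y)}\int_{|v-y|+|v-z|}^\infty\phi_\delta .$$
Thus $\ell'=0$ between $y$ and $z$. Above both points,
$$\ell'(v)=-2e^{-2(v-y)(v-z)/\delta}=-2P(W^+>v\mid W_\delta=z).$$
Below both, $\ell'(v)=2P(W^-<v\mid W_\delta=z)$. By Itô's formula and an integration by parts, the conditional expectation in (3.1) equals
$$G(z)-G(y)+\tfrac12\int G'\ell'=2G(z)-E[G(W^+)+G(W^-)\mid W_\delta=z].$$

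Finally, let $w$ be a standard exponential variable. The conditional laws of $W^+$ and $W^-$ are those of the larger and smaller roots of $(v-y)(v-z)=\delta w/2$. The product of the roots is $yz-\delta w/2$, which gives (3.2). □

PROOF OF PROPOSITIONS 4.1 AND 4.3. By C, the bias of $\hat f$ is $O(r_J^\beta)=O(T^{-1/2})$. Lemma 3.1 then gives Proposition 4.1.

The proof of that lemma also applies to $\varphi_v=Y_{t_v}\varphi(X_{t_v})$. So the numerator $\hat g$ of $\hat r$ estimates $r(x)f(x)$ with MSE $O(1/T)$. Distinguishing whether or not $\hat f\ge f(x)/2$, we get
$$|\hat r-r(x)|\le\frac4{f(x)}\big(|\hat g-r(x)f(x)|+|\hat f-f(x)|\big).\qquad\square$$

PROOF OF PROPOSITION 4.2. (i) We use a hierarchical process of the type studied in [4]. Translate so that $x$ is the center of the unit cube. Let $f$ be a continuous density on the cube with $e^{-2}\le f\le e^2$. Write $\mathsf E_i$ for conditional expectation under $f$ given the dyadic cube of side $2^{-i}$. Set
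$$P_t=\sum_{i\ge0}P(\ell_t=i)\,\mathsf E_i,\qquad\text{where } P(\ell_t\ge i)=\exp(-t2^{i/H})\text{ for }i\ge1.$$
Since $\mathsf E_i\mathsf E_l=\mathsf E_{\min(i,l)}$, this is a reversible Feller semigroup on the space of digit sequences. Let $X$ be the stationary process, mapped to the cube.

For $t\le1$ the transition density satisfies $p_t\le CE2^{d\ell_t}\le Ct^{-Hd}$. By reversibility and because $q<1/H$,
$$E(|X_t-X_0|^q\mid X_t)\le C\sum_i2^{-iq}\min(1,t2^{(i+1)/H})\le Ct^{Hq}.$$
For $t\ge1$,
$$|p_t(y,z)-f(z)|\le C\sum_{i\ge1}2^{id}\exp(-t2^{i/H})\le Ce^{-t}.$$
Hence A and B hold with constants independent of $f$.

(ii) Take $f_\theta\propto e^{\theta G}$ with $\theta_0\|G\|_\infty\le1$. A transition is a mixture of the laws $f_\theta(\cdot\mid Q)$ over dyadic cubes $Q$, with weights free of $\theta$. By convexity, $i_\theta(y,\delta)$ is at most the same mixture of the variances $\mathrm{Var}_{f_\theta}(G\mid Q)$.

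Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Choose
$$G=\sum_{j=3}^{k}\psi(2^j(\cdot-x)),\qquad k=\Big\lfloor\frac{\log_2n}{2\beta}\Big\rfloor,\qquad\theta_0=n^{-1/2}.$$
Then $\|\theta G\|_{C^\beta}\le C$, so the processes belong to $\mathcal P$ when $C_0$ is large.

On a cube of side $2^{-i}$, the $j$th term of $G$ has standard deviation at most $C\min(2^{j-i},2^{(i-j)d/2})$. Summing over $j$ gives $\mathrm{Var}_{f_\theta}(G\mid Q)\le C$ for all $Q$. Hence $\mathcal I\le Cn$. On the other hand,
$$\partial_\theta f_\theta(x)=f_\theta(x)\Big(G(x)-\int Gf_\theta\Big)\ge c\ln n.$$
Lemma 3.2 gives the first assertion.

(iii) For a passive design take $G=\psi((\cdot-x)/h)$ and $\theta_0=h^\beta$. Given the instants, each $\xi_k$ has density $f_\theta$. Thus $\mathcal I\le n\sup_\theta\int G^2f_\theta\le Cnh^d$. Apply Lemma 3.2 with $h=n^{-1/(2\beta+d)}$. □

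We now turn to Proposition 5.1 and put
$$\Lambda=\frac{\ln n}{2\beta},\qquad t(y)=\ln\frac1{|y|}.$$

For a bounded drift and times at most 1, the transition density on the line lies between two Gaussian kernels, up to constants [3]. Hence, uniformly over $\mathcal D$, we have $p_t\asymp1$ for $t\ge1/2$. Doeblin's argument then gives $\sup_{y,z}|p_t(y,z)-f(z)|\le Ce^{-ct}$ for $t\ge1$. In particular A and B hold with $H=1/2$ and $q=2$.

PROOF OF THE LOWER BOUND IN PROPOSITION 5.1. The pairs $(\int m\,d\varpi,\int I\,d\varpi)$ form a convex set. It misses $(-\infty,0)\times(I^*,\infty)$ and contains a point with negative first coordinate. By separation there is $\lambda\ge0$ such that
$$I(\tau)-\lambda m(\tau)\le I^*,\qquad\tau>0.\tag{6.2}$$

(i) *The alternatives.* Fix $0<\varepsilon<1/4$ and put $\rho=e^{-\varepsilon\Lambda}$. Let $\chi$ be smooth and supported in $[\varepsilon,1-\varepsilon]$, with $0\le\chi\le1$ and $\int\chi\ge1-3\varepsilon$. On the circle set
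$$G(y)=\int_0^{t(y)}\chi(a/\Lambda)\,da,\qquad f_\theta\propto e^{\theta G},\qquad\theta_0=n^{-1/2+\varepsilon/4}.$$
The function $G$ vanishes for $|y|\ge\rho$ and is constant for $|y|\le e^{-(1-\varepsilon)\Lambda}$. We have $\|G\|_{C^\beta}=O(n^{(1-\varepsilon)/2})$, so $f_\theta\in\mathcal D$ for large $n$. Uniformly in $\theta$,
$$f_\theta(0)\to1,\qquad\partial_\theta f_\theta(0)\ge(1-3\varepsilon-o(1))\Lambda,\qquad i_\theta\to0.$$
Since $\beta\ge3$, we also have $\|G'\|_\infty\le n^{1/6}$, and so $\theta_0\|G'\|_\infty^2\to0$. All the $o(1)$ terms below are uniform in $\theta,y,\delta$.

(ii) *The information in one step.* Let $\delta\le1$. Lift the process to the line, which can only increase the information. Let $\mathcal E$ be its Girsanov density with respect to Brownian motion $W$ started at $y$. The lifted information is the squared $L^2$ norm of
$$E(\partial_\theta\mathcal E\mid W_\delta)\,E(\mathcal E\mid W_\delta)^{-1/2}.$$
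Put $M=\frac12\int_0^\delta G'(W)\,dW$. In every $L^p$ with $p<\infty$,
$$\mathcal E^{\pm1}-1=O(\theta_0\|G'\|_\infty),\qquad M=O(\|G'\|_\infty),\qquad\partial_\theta\mathcal E-M=O(\theta_0\|G'\|_\infty^2).$$
The inequalities of Hölder and Jensen, together with (3.1), yield
$$i_\theta(y,\delta)^{1/2}\le\|SG\|_2+o(1).\tag{6.3}$$

Put $r=\max(|y|,\sqrt\delta)$ and $\tau=\delta/y^2$. The value $y=0$ is almost surely never observed. There are three cases.

If $\delta\le1$ and $r\ge\sqrt\rho$, the density of $W_\delta$ modulo 1 is at most $C/\sqrt\rho$ on $[-\rho,\rho]$. Then $\|SG\|_2^2\le C\Lambda^2\sqrt\rho$, so $i_\theta(y,\delta)=o(1)$.

If $\delta>1$, write $\delta=k\delta'$ with $k$ an integer and $\delta'\in[1/2,1]$. Then
$$\partial_\theta P_\delta=\sum_{l<k}P_{l\delta'}\,(\partial_\theta P_{\delta'})\,P_{(k-1-l)\delta'}.$$
By the first case, $\partial_\theta p_{\delta'}(y',\cdot)$ has $L^2$ norm $o(1)$ uniformly in $y'$. It has integral zero, so the last factor reduces this norm geometrically in $k-1-l$. As $p_\delta\ge c$, again $i_\theta(y,\delta)=o(1)$.

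If $r<\sqrt\rho$, the copies of $G$ around the nonzero integers contribute $o(1)$ to $\|SG\|_2$. For the central copy, Taylor's formula in the variable $t(z)$ gives
$$G(z)=\text{const}-\chi(t(r)/\Lambda)\ln|z|+O\big(\Lambda^{-1}\ln^2(|z|/r)\big).$$
Now $E\ln^4(|W_\delta|/r)\le C$. By Lemma 3.3 and (6.3),
$$i_\theta(y,\delta)\le I(\tau)+o(1).\tag{6.4}$$

(iii) *A potential.* Choose a convex function $v$ with $v=0$ on $(-\infty,\varepsilon\Lambda/8]$, $v'=1$ on $[\varepsilon\Lambda/4,\infty)$ and $v''=O(1/\Lambda)$. Put $V(y)=v(t(y))$ on the circle. Then $V\ge0$ and $\int V^2\to0$.

Let $\delta\le1$. The variable $t(W_\delta)$ has mean $t(y)-m(\tau)$ and bounded variance. The periodic copies of $V$ contribute $o(1)$ in $L^2$. Since $V(W_\delta)$ has bounded variance and $\|\mathcal E-1\|_2=o(1)$, the drift changes its mean by $o(1)$. Taylor's formula then gives
$$P_\delta V(y)-V(y)\le v(t(y)-m(\tau))-v(t(y))+o(1).$$

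The right side is always at most $\max(0,-m(\tau))+o(1)$. If $r<\sqrt\rho$, both arguments of $v$ exceed $\varepsilon\Lambda/2-C$, and the right side equals $-m(\tau)+o(1)$. For $\delta>1$ we simply have $P_\delta V=o(1)$. In all three cases, (6.2) and step (ii) give
$$i_\theta(y,\delta)+\lambda(P_\delta V(y)-V(y))\le I^*+o(1).$$

(iv) *Conclusion.* Sum this inequality over the steps of the design stopped at $\min(N,k)$, and take expectations. The potential terms telescope to at least $-\lambda E_\theta V(\xi_1)=o(1)$. Letting $k\to\infty$, we get $\mathcal I\le n(I^*+o(1))$.

Since $\theta_0^{-2}=o(n)$, Lemma 3.2 bounds the risk from below by
$$(1-3\varepsilon-o(1))^2\,\frac{\Lambda^2}{nI^*}.$$
Let $\varepsilon\to0$. □

The upper bound needs two perturbation estimates.

LEMMA 6.1. (a) *Let $f,\tilde f\in\mathcal D$, $u=\ln(f/\tilde f)$ and $\eta=\|u'\|_2$. Start the diffusion associated with $\tilde f$ at any point. Let $\mathcal E_t$ be the likelihood ratio of $f$ to $\tilde f$ on $[0,t]$, and let $M_t=\frac12\int_0^tu'(X)\,dW$. For $t\le1$,*
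$$\|u\|_\infty\le\eta,\qquad\|\mathcal E_t-1\|_2\le C\eta,\qquad\|\mathcal E_t-1-M_t\|_2\le C\eta^2.$$

(b) *Fix $\tau>0$ and $\sigma\in C_c^\infty(\mathbb R)$. Let $dX=b(X)dt+dW$ on the line, with $X_0=1$ and $\alpha=\|b\|_{C^2}\le1$. There is a function $\kappa^b$ such that, for $u\in C_b^2$,*
$$E\Big[\sigma(X_\tau)\,\tfrac12\int_0^\tau u'(X)\,dW\Big]=\int u\kappa^b.$$
*It satisfies $|\kappa^0(v)|\le Ce^{-|v|}$ and $|\kappa^b(v)-\kappa^0(v)|\le C\alpha e^{-|v|}$. Moreover,*
$$\int\kappa^0=0,\qquad\int\kappa^0(v)\ln|v|\,dv=E[\sigma(Z_\tau)s_\tau(Z_\tau)].$$

PROOF. (a) The function $u$ vanishes somewhere, which gives the first bound. Since $p_t\le Ct^{-1/2}$, the Markov property gives $E\langle M\rangle_1^k\le C_k\eta^{2k}$. The drifts are bounded, so $\sup_{t\le1}\mathcal E_t$ has bounded moments.

The Burkholder–Davis–Gundy and Hölder inequalities, applied to $\mathcal E-1=\int\mathcal E\,dM$, give $\|\sup_{t\le1}|\mathcal E_t-1|\|_4\le C\eta$. Applying them to $\mathcal E-1-M=\int(\mathcal E-1)\,dM$ gives the last bound.

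(b) By Itô's formula for $P^b_{\tau-t}\sigma(X_t)$, the expectation equals $\int u'A^b$, where
$$A^b(v)=\frac12\int_0^\tau p^b_t(1,v)\,(P^b_{\tau-t}\sigma)'(v)\,dt.$$
We take $\kappa^b=-(A^b)'$. Girsanov's formula gives $p_t^b(1,v)=\phi_t(v-1)g_t(v)$, with
$$g_t(v)=e^{\int_1^vb}\ E\exp\Big(-\frac12\int_0^t(b^2+b')(\mathsf B_s)\,ds\Big),$$
where $\mathsf B$ is a Brownian bridge from 1 to $v$. The bridge is affine in $v$, so $|g_t-1|+|g_t'|\le C\alpha e^{2|v-1|}$.

The flow $v\mapsto X_t^v$ differs from $v\mapsto v+W_t$ by $O(\alpha)$, and so do its first two derivatives. Hence $\|P_t^b\sigma-P_t^0\sigma\|_{C^2}\le C\alpha$. The two bounds now follow from
$$e^{2|v-1|}\int_0^\tau(\phi_t+|\phi_t'|)(v-1)\,dt\le Ce^{-|v|}.$$

By (3.1), $\int u\kappa^0=E[\sigma(W_\tau)Su]$. This identity extends to $u=\ln|\cdot|$ by approximation, using the norm bound in Lemma 3.3. Take $u=1$ and $u=\ln|\cdot|$. □

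PROOF OF THE UPPER BOUND IN PROPOSITION 5.1. Fix a finitely supported $\varpi$ with $\mu=-\int m\,d\varpi>0$. Let $\tau$ have law $\varpi$, and let $Z$ have the law of $Z_\tau$ given $\tau$. Write $\Pi_k$ for the product of $k$ independent copies of $Z$.

Fix functions $\sigma_\tau\in C_c^\infty$ with $E[\sigma_\tau(Z)s_\tau(Z)]=1$, and put $\Sigma^2=E\sigma_\tau(Z)^2$. By choosing $\varpi$ and approximating $s_\tau/\int I\,d\varpi$ in $L^2$, we can make $\Sigma^2$ arbitrarily close to $1/I^*$.

Next fix $0<\varepsilon<1/4$ and put $\rho=e^{-\varepsilon\Lambda}$. The constants $C$ below do not depend on $\varepsilon$. The $O$ and $o$ terms may depend on $\varepsilon$, and are uniform over $\mathcal D$.

The estimator is a one-step correction of a pilot estimator. A multiplicative walk supplies the main part of the correction, and two tree designs supply the rest.

(i) *The pilot.* Take $\lfloor\varepsilon n\rfloor$ observations spaced by $(\ln n)^2$. Their law is within $O(n^{-2})$ of that of an i.i.d. sample in total variation.

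For an i.i.d. sample, the Fourier projection estimator of degree $k$ has an error whose Sobolev $H^1$ norm has fourth moment $O((k^3/n+k^{2-2\beta})^2)$. Take $k\asymp n^{1/(2\beta+1)}$. Let $\tilde f\in\mathcal D$ minimize the $H^1$ distance to this estimator, up to $1/n$. With $u$ and $\eta$ as in Lemma 6.1,
$$E\eta^4=O(n^{-4(\beta-1)/(2\beta+1)})=O(n^{-8/7}).\tag{6.5}$$
We work conditionally on the pilot until the last step. Our aim is to estimate $u(0)$.

(ii) *The runs.* Let $D=\{y:\varepsilon\Lambda\le t(y)\le(1+3\varepsilon)\Lambda\}$. A *step* from $y$ consists of drawing $\tau$ from $\varpi$, waiting $\tau y^2$ and observing. A *run* has three parts.

1. *Descent.* Make attempts until one succeeds. An attempt is a sequence of steps. It succeeds as soon as an observation lies in $[-\rho,\rho]$. It is abandoned if, before that, its $k$th observation exceeds $e^{-\mu k/2}/2$ in absolute value.

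2. *Entry.* From the point $y_0$ so reached, wait $\rho^2$ and observe $z$. Continue with probability $a\nu(z)/\phi_{\rho^2}(z-y_0)$, and otherwise end the run. Here
$$\nu(z)=\mathbb 1_D(z)\frac{P(|Z|<|z|/\rho)}{2|z|}\le\frac C\rho.$$
The constant $a>0$ is small enough for this to be a probability, and does not depend on $\varepsilon$ or $n$.

3. *Walk.* Make steps as long as the current observation lies in $D$, up to a maximum of $k_0=\lceil\Lambda^2\rceil$ steps.

An attempt has bounded duration and at most $C(1+\varepsilon\Lambda)$ steps. For Brownian motion it succeeds with probability at least
$$P(|\Pi_k|\le e^{-\mu k/2}\text{ for all }k),$$
which is positive because $E\ln|Z|=-\mu$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability of success is bounded below over $\mathcal D$. A descent therefore costs at most $C(1+\varepsilon\Lambda)$ observations on average.

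(iii) *Where the walk goes.* Let $\Gamma_f(dy)$ be the expected number of steps of the walk that start in $dy$, given $y_0$.

First replace the process by Brownian motion on the line. Each step then multiplies the position by an independent copy of $Z$, which preserves the measure $dy/(2|y|)$. Reversing the steps, we see that the corresponding measure is
$$\Gamma_0(dy)=a\,g(y)\frac{dy}{2|y|},\qquad y\in D.$$
Here $g(y)$ is the probability that the sequence $y/\Pi_k$ leaves $D$ within $k_0$ steps, and first does so by exceeding $\rho$ in absolute value.

Choose $p>0$ with $E|Z|^p<1$. If $t(y)\le(1+2\varepsilon)\Lambda$, the maximal inequality for the supermartingale $|\Pi_k|^p$ and Markov's inequality give
$$1-g(y)\le e^{-p\varepsilon\Lambda}+e^{2p\Lambda}(E|Z|^p)^{k_0}=o(1/\Lambda).\tag{6.6}$$

The entry and the walk together last at most $C\Lambda^2\rho^2$. Over this time, the law of the diffusion is within $C\Lambda\rho$ of that of Brownian motion on the line in total variation. By Lemma 6.1(a), the laws under $f$ and $\tilde f$ are within $C\eta$. Since the walk has at most $k_0$ steps,
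$$\|\Gamma_f-\Gamma_0\|_{TV}\le C\Lambda^3\rho,\qquad\|\Gamma_f-\Gamma_{\tilde f}\|_{TV}\le C\Lambda^2\eta.\tag{6.7}$$

In particular $\Gamma_f(D)\le a(1+2\varepsilon)\Lambda+o(1)$. For large $n$, the mean cost of a run is thus at most $a(1+C\varepsilon)\Lambda$. We perform
$$R=\Big\lfloor\frac{(1-3\varepsilon)n}{a(1+C\varepsilon)\Lambda}\Big\rfloor$$
runs in succession.

(iv) *The main statistic.* Now let $\chi$ be a smooth function which rises from 0 to 1 on $[\varepsilon,2\varepsilon]$, stays equal to 1 until $1+\varepsilon$, and falls to 0 on $[1+\varepsilon,1+2\varepsilon]$. It vanishes elsewhere. Put $\omega(y)=\chi(t(y)/\Lambda)$. Summing over the steps $y\to z$ of all the walks, define
$$U=\frac1{aR}\sum\omega(y)\big\{\sigma_\tau(z/y)-E_{\tilde f}[\sigma_\tau(z/y)\mid y,\tau]\big\}.$$

Let $\mathsf d(y,\tau)$ be the conditional mean under $f$ of the expression in braces. A step leaves $[-1/2,1/2)$ with probability $O(n^{-2})$, so we may compute on the line. The rescaled process $X_{y^2t}/y$ has, under $\tilde f$, the drift $b_y(w)=\frac y2(\ln\tilde f)'(yw)$, and $\|b_y\|_{C^2}\le C|y|$. Lemma 6.1 gives $|\mathsf d|\le C\eta$ and
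$$\mathsf d(y,\tau)=\int_{\mathbb R}u\,\kappa_{y,\tau}+O(\eta^2+n^{-2}),\qquad\kappa_{y,\tau}(v)=|y|^{-1}\kappa_\tau^{b_y}(v/y).$$
Here $\kappa_\tau^b$ is the function of Lemma 6.1(b) for $\tau$ and $\sigma_\tau$. Define
$$\kappa=\frac1{aR}\sum_{\text{runs}}\iint\omega(y)\,\kappa_{y,\tau}\ \Gamma_{\tilde f}(dy)\,\varpi(d\tau).$$
This function is computed from the pilot and the observed points $y_0$.

The difference $U-\int u\kappa$ has three parts. Centering each step under $f$ gives a martingale with variance at most
$$\frac{(1+2\varepsilon)\Lambda(\Sigma^2+o(1))}{aR}.$$
Centering the sum of $\omega\mathsf d$ over each run, given its $y_0$, gives a second martingale, with $L^2$ norm $O(\Lambda^2\eta/\sqrt R)$. By (6.7), what remains is $O(\Lambda^2(\eta^2+n^{-2}))$. Therefore
$$\Big\|U-\int u\kappa\Big\|_2\le(\Sigma+C\varepsilon+o(1))\frac\Lambda{\sqrt n}+O\Big(\Lambda^3\Big(\eta^2+\frac\eta{\sqrt n}\Big)\Big).\tag{6.8}$$

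(v) *The shape of $\kappa$.* With $r_j=2^{-j/2}$ for $j\in\mathbb Z$, set
$$[\varphi]_J=r_J\sup_{|v|\le r_J}|\varphi(v)|+\sum_{j<J}r_j\sup_{r_{j+1}<|v|\le r_j}|\varphi(v)|.$$
Let $J_1$ and $J_2$ be the least integers with $r_{J_1}\le e^{-2\varepsilon\Lambda}$ and $r_{J_2}\le e^{-2\Lambda}$. Write
$$\frac{\chi'(t(v)/\Lambda)}{2\Lambda|v|}=k_+(v)-k_-(v),$$
where $k_+$ and $k_-$ correspond to the rise and the fall of $\chi$. Both are probability densities, and $[k_+]_{J_1}\le C$ for large $n$. We claim that, uniformly in the data,
$$[\kappa-k_++k_-]_{J_2}=o(1).\tag{6.9}$$

For $y\in D$, the function $v\mapsto|y|^{-1}e^{-|v/y|}$ has bounded $[\cdot]_{J_2}$ norm. By Lemma 6.1(b), (6.6) and (6.7), we may therefore replace $b_y$ by 0 and $\Gamma_{\tilde f}$ by $a\,dy/(2|y|)$, with an error $o(1)$. After the substitution $w=v/y$, this turns $\kappa$ into
$$\kappa_*(v)=\frac1{2|v|}\int\chi\Big(\frac{t(v)+\ln|w|}\Lambda\Big)\bar\kappa(w)\,dw,\qquad\bar\kappa=\int\kappa^0_\tau\,\varpi(d\tau).$$
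Since $\int\bar\kappa=0$ and $\int\bar\kappa(w)\ln|w|\,dw=1$, Taylor's formula gives
$$\kappa_*(v)=k_+(v)-k_-(v)+O(\Lambda^{-2}|v|^{-1}).$$
The $O(\Lambda)$ shells between $r_{J_2}$ and 1 thus contribute $O(1/\Lambda)$.

Outside these shells $k_\pm$ vanish. The integral in $y$ shows that $\kappa_*=O(e^{(1+2\varepsilon)\Lambda})$ everywhere, and that $\kappa_*(v)=O(\Lambda\rho^{-1}e^{-|v|/\rho})$ for $|v|>1$. The remaining terms are therefore $o(1)$, which proves (6.9).

Now put $h=e^{-\Lambda}$, so that $h^\beta=n^{-1/2}$. Let $\zeta$ be the polynomial of degree at most $\lfloor\beta\rfloor$ on $[-h,h]$, extended by zero, which has integral zero and the same moments of orders $1,\dots,\lfloor\beta\rfloor$ as $k_-$. Since $k_-$ is supported in $[-\rho h,\rho h]$, scaling gives $|\zeta|\le C\rho/h$. Taylor's formula gives
$$\int u(k_--\zeta)=u(0)+O(n^{-1/2}).$$
Hence, with $\psi=\kappa-k_++k_--\zeta$,
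$$u(0)=-\int u\kappa+\int uk_++\int u\psi+O(n^{-1/2}),\qquad[\psi]_{J_2}=o(1).\tag{6.10}$$

(vi) *The two corrections.* Let $\varphi$ be a function determined by the data so far. Wait one unit of time, then run a tree design of depth $J$ with budget $\varepsilon n$, so that $T\asymp\varepsilon n/J^2$. Given the past, its initial law has density at most $Cf$. The MSE bound of Lemma 3.1 therefore holds conditionally, up to a constant.

Split $\varphi$ along the shells defining $[\varphi]_J$ and periodize each piece. Apply $F_j$ to the $j$th piece divided by $\tilde f$, using $F_0$ when $r_j>1/2$. Add the results and subtract $\int\varphi$. By Minkowski's inequality, this estimates $\int\varphi(e^u-1)$ with $L^2$ error at most
$$C[\varphi]_J\,J/\sqrt{\varepsilon n}.$$
Moreover $|\int\varphi(e^u-1)-\int\varphi u|\le C[\varphi]_J\eta^2$.

Let $U_1$ be this estimator for $(k_+,J_1)$, and $U_2$ the one for $(\psi,J_2)$. Since $J_1\le C\varepsilon\Lambda$ and $J_2\le C\Lambda$,
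$$\Big\|U_1+U_2-\int u(k_++\psi)\Big\|_2\le(C\sqrt\varepsilon+o(1))\frac\Lambda{\sqrt n}+O(\eta^2).\tag{6.11}$$

(vii) *Conclusion.* The pilot and the two corrections each use a budget $\varepsilon n$, and the runs use $(1-3\varepsilon)n$. The whole design thus has budget $n$. Put
$$\hat f=\tilde f(0)(1-U+U_1+U_2).$$
Then
$$\frac{\hat f}{f(0)}-1=e^{-u(0)}\big(-U+U_1+U_2-u(0)+O(\eta^2)\big).$$

Combine (6.8), (6.10) and (6.11), and average over the pilot. The variable $u(0)$ is bounded and tends to zero in probability. By (6.5), the terms containing $\eta$ are $o(n^{-1/2})$ in $L^2$. We obtain
$$\limsup_{n\to\infty}\frac n{\Lambda^2}\sup_{f\in\mathcal D}E_f\Big(\frac{\hat f}{f(0)}-1\Big)^2\le(\Sigma+C\sqrt\varepsilon)^2.$$
Let $\varepsilon\to0$, and then let $\Sigma^2\to1/I^*$. □
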